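# Nearest neighbor search under Alpha-Beta Log-Determinant divergences: the price of asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the nearest of $N$ positive definite matrices can be found under an Alpha-Beta Log-Determinant (Log-Det) divergence $D_r^{(\alpha,\beta)}$, given polynomial preprocessing and query time $N^{1-\Omega(1)}$ times a polynomial in the size of one matrix. The results also cover finite-rank perturbations of multiples of the identity on a Hilbert space. The answer is governed by the weight $\delta\in(0,1)$ in the definition of the divergence, which measures its asymmetry. For $0<|r|\le 1$, every approximation factor above $1+1/(2\sqrt{\delta(1-\delta)})$ is attainable, and under the Orthogonal Vectors Conjecture no smaller factor is. This gives the threshold for the Rényi divergences of order in $(0,1)$ between centered Gaussian measures. For every fixed $r\neq0$, under the same conjecture, the threshold is $\delta^{-\theta+o(1)}$ as $\delta\to0$, where $\theta=\max\{\frac12,\frac{|r|-1}{|r|+1}\}$. Thus there is a phase transition at $|r|=3$. All upper bounds are unconditional.

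# 1. Introduction

Covariance matrices and covariance operators serve as descriptors of images, signals and probability distributions. A basic task is to retrieve, from a large collection of them, the one closest to a query. Log-Determinant divergences [1, 2, 3, 4] are attractive here because they are invariant under congruence and have closed forms. Fast retrieval was a main motivation for the symmetric Stein divergence [5], and the parameters of the larger Alpha-Beta family can be learned from data [6]. Most members of that family are asymmetric. We ask what this asymmetry costs in a search.

**Alpha-Beta Log-Determinant divergences**. For $P,Q$ in the set $\mathrm{Sym}^{++}(n)$ of symmetric positive definite (SPD) matrices and $\alpha,\beta>0$, Cichocki, Cruces and Amari [2] defined

$$D^{(\alpha,\beta)}(P,Q)=\frac1{\alpha\beta}\log\det\frac{\alpha(PQ^{-1})^\beta+\beta(PQ^{-1})^{-\alpha}}{\alpha+\beta}.\tag{1}$$

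Minh [1] extended this to operators $A+\gamma I$ and $B+\mu I$ with $A,B$ of trace class. The extension has a free exponent $r$, which equals $\alpha+\beta$ in Eq. (1), and it involves the weight

$$\delta=\frac{\alpha\gamma^r}{\alpha\gamma^r+\beta\mu^r}.\tag{2}$$

It is shown in [1] that the square root is a metric when $\alpha=\beta$, $r=2\alpha$ and $\gamma=\mu$. In high dimension, however, a triangle inequality alone does not give fast search.

**Earlier work on similarity search**. In Euclidean space, every approximation factor $c>1$ admits sublinear query time [7]. For Bregman divergences, the data structures of [8, 9] have costs exponential in the dimension, and [10] proves cell-probe lower bounds that grow with an asymmetry parameter. Data-dependent partitions give constant-factor search for Schatten-$p$ norms with fixed $p$ [11, 12], with unspecified constants. Conditional lower bounds for approximate search come from the distributed PCP method [13, 14]. We know of no earlier determination of the best attainable factor for an asymmetric Log-Det divergence.

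**Contributions of this work**. Assuming the Orthogonal Vectors Conjecture for the lower bounds, we determine that factor exactly for $0<|r|\le1$ and all $\alpha,\beta,\gamma,\mu>0$. For all other $r\ne0$ we determine its order in $\delta$, up to a constant when $|r|\le3$ and up to one logarithm when $|r|>3$.

The algorithm uses an idea of [11, 12]: apply a nonlinear feature map after moving the origin so that the features have mean zero. The main new ingredients are a sharp inequality for the signed square root of the scalar divergence, a matrix inequality for $|r|>1$, and two constructions that match them.

**Organization**. Section 2 states the main theorems. Section 3 collects matrix inequalities. Section 4 constructs the bilinear bounds that drive the algorithm of Section 5. Section 6 gives the lower bounds, and Section 7 treats covariance operators of finite rank. The proofs are in Appendix A.

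# 2. Summary of main results

For $0<\delta<1$, put

$$h_\delta(z)=\log(\delta e^z+1-\delta)-\delta z.$$

Let $A+\gamma I$ and $B+\mu I$ be positive definite operators on $\ell^2$, with $A,B$ self-adjoint and of trace class. Let $z_j$ be the logarithms of the eigenvalues of $(I+B/\mu)^{-1}(I+A/\gamma)$. By Theorem 8 of [1], the divergence defined there for $\alpha,\beta>0$ and $r\ne0$ is

$$D_r^{(\alpha,\beta)}[(A+\gamma I),(B+\mu I)]=D_0+\frac1{\alpha\beta}\sum_jh_\delta(rz_j).\tag{3}$$

The constant $D_0=D_r^{(\alpha,\beta)}[\gamma I,\mu I]$ is nonnegative and vanishes when $\gamma=\mu$. Eq. (1) is the case $\gamma=\mu$, $r=\alpha+\beta$.

**Definition 1** (**Search threshold**). *Fix rational parameters $\alpha,\beta,r,\gamma,\mu$. The data are $N$ positive definite operators $A_i+\gamma I$, and a query is a positive definite operator $B+\mu I$. The operators $A_i$ and $B$ are given by $n\times n$ matrices, extended by zero, with rational entries of at most $b$ bits. A $c$-answer is a data point whose divergence (3) from the query is at most $c$ times the smallest one.*

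*A factor $c\ge1$ is attainable if, for some $\rho<1$, there is a randomized data structure that is built in time $\mathrm{poly}(N,n,b)$ and, for each fixed query, returns a $c$-answer with probability at least $2/3$ in time $N^\rho\,\mathrm{poly}(n,b)$. The threshold $c^*$ is the infimum of the attainable factors.*

The lower bounds use the following standard hypothesis, which follows from the randomized Strong Exponential Time Hypothesis [15].

**Orthogonal Vectors Conjecture (OVC)**. For every $\varepsilon>0$ there is $C$ such that no randomized algorithm decides in time $O(N^{2-\varepsilon})$ whether two sets of $N$ vectors in $\{0,1\}^{\lceil C\log N\rceil}$ contain an orthogonal pair, with one vector from each set.

**Theorem 1** (**Exact threshold**). *Let $\alpha,\beta,\gamma,\mu>0$, let $\delta$ be given by Eq. (2), and put*

$$c(\delta)=1+\frac1{2\sqrt{\delta(1-\delta)}}.$$

1. *If $0<|r|\le1$, then every $c>c(\delta)$ is attainable.*
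2. *Under OVC, for any $r\ne0$, no $c<c(\delta)$ is attainable.*

**Corollary 1** (**Special cases**). *Assume OVC. For rational parameters, the thresholds are as follows.*

| Divergence | Threshold |
|---|---|
| Eq. (1) with $\alpha,\beta>0$ and $\alpha+\beta\le1$ | $1+\dfrac{\alpha+\beta}{2\sqrt{\alpha\beta}}$ |
| Alpha Log-Det divergence [3], $-1<\alpha<1$ | $1+\dfrac1{\sqrt{1-\alpha^2}}$ |
| Rényi divergence of order $t\in(0,1)$ between centered Gaussians on $\mathbb R^n$ | $1+\dfrac1{2\sqrt{t(1-t)}}$ |
| Stein divergence $D_1^{(1/2,1/2)}$ with regularizations $\gamma$ and $\mu$ | $1+\dfrac{\gamma+\mu}{2\sqrt{\gamma\mu}}$ |

The formula of Theorem 1 does not extend to all $r$.

**Theorem 2** (**Phase transition**). *Let $\alpha,\beta,\gamma,\mu>0$ and $r\ne0$. Put*

$$p=\min\{\delta,1-\delta\},\qquad\theta=\max\left\{\frac12,\frac{|r|-1}{|r|+1}\right\}.$$

*There is a constant $C_r$, depending only on $r$, such that $c^*\le C_r\,p^{-\theta}$. Under OVC,*

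$$c^*\ge\tfrac12\,p^{-\theta}\quad\text{if }|r|\le3,\qquad c^*\ge\frac{p^{-\theta}}{C_r\log(1/p)}\quad\text{if }|r|>3.$$

For completeness we record the much easier boundary cases. They include the Kullback-Leibler divergence between centered Gaussians.

**Theorem 3** (**Limiting cases**). *Under OVC, no constant factor is attainable for the divergences $D_r^{(\alpha,0)}$ and $D_r^{(0,\beta)}$ of [1, Definition 2].*

*Remark* 1. We do not determine the exact threshold for $|r|>1$, whether $c^*$ itself is attainable, or the best exponent $\rho$. Our $\rho$ depends on $c$ and on the parameters of the divergence. It does not depend on the dimension or on the condition numbers of the data.

# 3. Relative spectra and matrix inequalities

Put $P=I+A/\gamma$ and $Q=I+B/\mu$, restricted to the first $n$ coordinates. Inverting both matrices changes the sign of every $z_j$, and $h_\delta(-z)=h_{1-\delta}(z)$. We may therefore assume from now on that

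$$r>0,\qquad\delta=p\le\tfrac12,\qquad q=1-p,\qquad h=h_p.$$

We work with

$$D(P,Q)=\sum_{j=1}^nh(rz_j),\qquad z_j=\log\lambda_j(Q^{-1}P).$$

Since $D_0\ge0$, a $c$-answer for $D$ is also a $c$-answer for Eq. (3).

**Size of the divergence**. Let $s(z)=\min\{z^2,|z|\}$. The function $h$ is convex, has a double zero at $0$, and has asymptotic slopes $q$ at $+\infty$ and $-p$ at $-\infty$. In particular $zh'(z)/h(z)$ is bounded. Hence, with constants depending on $p$,

$$h\asymp s,\qquad h(tz)\le t^Ch(z)\quad(t\ge1).\tag{4}$$

The function

$$\sigma(P,Q)=\left(\log\frac{\det\frac{P+Q}2}{\sqrt{\det P\det Q}}\right)^{1/2}=\Big(\sum_jh_{1/2}(z_j)\Big)^{1/2}$$

is a metric [4], and $D\asymp\sigma^2\asymp\sum_js(z_j)$ uniformly in $n$.

**Coordinates at a base point**. For $M\in\mathrm{Sym}^{++}(n)$, put

$$X=X_P=\log(M^{-1/2}PM^{-1/2}),\qquad Y=Y_Q=-\log(M^{-1/2}QM^{-1/2}).$$

Then the $z_j$ are the logarithms of the eigenvalues of $e^Xe^Y$. Let $x_i$ and $y_j$ be the eigenvalues of $X$ and $Y$, with orthonormal eigenvectors $u_i$ and $v_j$. All three spectra are listed in decreasing order. For a function $\varphi$ of two variables, define

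$$\langle\varphi\rangle=\sum_{i,j}\varphi(x_i,y_j)\,(u_i^Tv_j)^2.$$

This functional is linear and positive, and $\langle f(x)g(y)\rangle=\operatorname{tr}f(X)g(Y)$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Classical inequalities**. We use the following facts, for which see [16, 17].

- *Horn's inequality*. The singular values of a product are log-majorized by the products of the ordered singular values of its factors. Thus $z\prec x+y$. Also $\|T_1T_2T_3\|_F^2\le\sum_js_j(T_1)^2s_j(T_2)^2s_j(T_3)^2$, where $s_j$ denotes the $j$th singular value.
- *Araki's inequality*. For $0<t\le1$, the vector $z$ associated with $(tX,tY)$ is majorized by $t$ times the one associated with $(X,Y)$. In particular, $\sum_je^{az_j}\le\operatorname{tr}e^{aX}e^{aY}$ for $a\ge1$.
- *The Golden-Thompson inequality*. $\operatorname{tr}e^{S+T}\le\operatorname{tr}e^Se^T$ for symmetric $S,T$.
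- *Monotonicity*. The ordered eigenvalues of a product of two positive semidefinite matrices are nondecreasing in each factor.

**Lemma 1.** *For all symmetric $X,Y$,*

$$\langle\log(1+e^{x+y})\rangle\le\sum_j\log(1+e^{z_j}).\tag{5}$$

*Consequently,*

$$\langle h(r(x+y))\rangle\le\sum_jh(rz_j)\qquad(0<r\le1),\tag{6}$$

*and, with an absolute constant $C$,*

$$\langle s(x+y)\rangle\le C\sum_js(z_j).\tag{7}$$

**Lemma 2.** *For every $\lambda>1$ there is $C=C(\lambda,p,r)$ such that, for all SPD matrices $P,P',Q$ of the same size,*

$$D(P,Q)\le\lambda D(P',Q)+C\sigma(P,P')^2.$$

# 4. Bilinear certificates

We bound $D$ from above and below by expressions in which data and query interact only through inner products. The two bounds are allowed to differ by one term, whose average over the data will be made small by the choice of $M$.

**Definition 2** (**Certificate**). *Let $c_0\ge1$. A $c_0$-certificate consists of efficiently computable Lipschitz functions $u,g,f:\mathbb R\to\mathbb R$ with the following properties.*

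1. *$|u|\lesssim s$ and $g^2\lesssim s$. The function $f$ is smooth, $f(x)$ has the sign of $x$, and $f^2\asymp s$.*
2. *For symmetric $X,Y$ of any size, the quantity $U=\operatorname{tr}u(X)+\operatorname{tr}u(Y)+\operatorname{tr}g(X)g(Y)$ satisfies*

$$\sum_jh(rz_j)\le U,\qquad U+\operatorname{tr}f(X)f(Y)\le c_0\sum_jh(rz_j).\tag{8}$$

## 4.1. The range $r\le1$

The constant $c(\delta)$ comes from the following reverse Jensen inequality.

**Theorem 4** (**Signed root inequality**). *Let $k(z)=\operatorname{sgn}(z)\sqrt{h(z)}$ and $\kappa=1/(2\sqrt{pq})$. Then $k$ is smooth and Lipschitz, and for all real $x,y$,*

$$\frac{h(x)+h(y)}2+\kappa\,k(x)k(y)\le(1+\kappa)\,h\Big(\frac{x+y}2\Big).\tag{9}$$

**Theorem 5** (**Sharp certificate**). *For $0<r\le1$, the functions $u(x)=\frac12h(2rx)$, $g=0$ and $f(x)=\sqrt\kappa\,k(2rx)$ form a $(1+\kappa)$-certificate.*

## 4.2. The range $r>1$

Here Eq. (6) is unavailable. We pass instead through the intermediate exponent $a=2r/(r+1)$. Araki's inequality bounds $\operatorname{tr}e^{aX}e^{aY}$ from below. A Hölder-type converse, in the spirit of Audenaert [18], bounds it from above.

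**Theorem 6** (**Certificate for $r>1$**). *For $r>1$ there is a $C_r\,p^{-\theta}$-certificate, with $\theta$ as in Theorem 2.*

# 5. The search algorithm

**Theorem 7** (**From certificates to search**). *If $D$ has a $c_0$-certificate, then every $c>c_0$ is attainable.*

The data structure is a collection of random balanced binary trees. The next two lemmas provide the rule for splitting a node. In them, constants may depend on $p$, $r$, $c$ and the certificate, but not on $n$ or $N$.

**Lemma 3** (**Centering**). *Fix $\Theta\ge1$. Let $R>0$ and $0<\varepsilon\le1$, and let $\mathcal C$ be a nonempty finite set of SPD matrices within $\sigma$-distance $\Theta R$ of $P_0$. With $O((1+R)^6\varepsilon^{-2})$ passes over $\mathcal C$, one can find a base point $M$ such that*

$$\Big\|\frac1{|\mathcal C|}\sum_{P\in\mathcal C}f(X_P)\Big\|_F\le\varepsilon R.\tag{10}$$

*Every such $M$ satisfies $\sigma(M,P_0)\le CR$, where $C$ may depend on $\Theta$ but not on $\varepsilon$.*

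**Lemma 4** (**Separation**). *Let $c>c_0$. There is $\eta>0$ with the following property. Given a set $\mathcal P$ of $N\ge2$ distinct data matrices, one can compute in polynomial time*

- *vectors $\xi_P$ of norm at most $1$ in dimension $O(n^2)$, with mean $\bar\xi$, and*
- *a map $Q\mapsto\zeta(Q)$ into unit vectors, which can be evaluated in time $\mathrm{poly}(n,b)$,*

*such that for every query $Q$, with nearest neighbor $P^*\in\mathcal P$, at least one of the following holds.*

*(a) At least $\eta N$ elements of $\mathcal P$ are $c$-answers.*

*(b) $(\xi_{P^*}-\bar\xi)\cdot\zeta(Q)\ge\eta$.*

The treatment of very different scales in Lemma 4 follows the ring separators of [7]. The trees round these vectors by a balanced variant of random hyperplanes [19].

# 6. Lower bounds

**Definition 3** (**Gadget**). *A $c$-gadget over a finite set $\Omega$ consists of rational SPD matrices $P_S$ $(S\subset\Omega)$ and $Q_\omega$ $(\omega\in\Omega)$ of a common size, and a number $t_0>0$, such that*

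$$D(P_S,Q_\omega)\le t_0\quad\text{if }\omega\in S,\qquad D(P_S,Q_\omega)\ge ct_0\quad\text{if }\omega\notin S.$$

The next statement applies Rubinstein's reduction [14] to our setting.

**Proposition 1.** *Assume OVC. If there is a $c$-gadget over every finite set, then $c^*\ge c$.*

**Theorem 8** (**Exterior power gadget**). *For every $r>0$ and $c<1+1/(2\sqrt{pq})$, there is a $c$-gadget over every finite set.*

**Theorem 9** (**Anticommuting gadget**). *For every $r>3$, there is a $c$-gadget over every finite set with*

$$c=\frac{p^{-(r-1)/(r+1)}}{C_r\log(1/p)}.$$

*Remark* 2. The use of exterior powers was suggested by the examples that separate commutative from noncommutative rank by a factor tending to two [20]. Here the degree of the exterior power is tuned to the asymmetry. The second gadget uses the standard encoding of a bit by commuting or anticommuting Pauli matrices.

# 7. Covariance operators of finite rank

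For empirical covariance operators, the dependence on the ambient dimension can be confined to one random projection. We regard $\mathbb R^n$ as a subspace of $\ell^2$.

**Proposition 2.** *Let $A,B\ge0$ have finite rank, and let $E$ be the sum of their ranges. Let $G:\ell^2\to\mathbb R^n$ be a bounded linear map with*

$$(1+\varepsilon)^{-1}\|v\|^2\le\|Gv\|^2\le(1+\varepsilon)\|v\|^2\qquad(v\in E).$$

*Replacing $A,B$ by $GAG^*,GBG^*$ changes the divergence (3) by a factor of at most $(1+\varepsilon)^C$, where $C$ depends only on $\delta$.*

Suppose that the data and the query have rank at most $m$ and are given by factors with finitely many nonzero coordinates. A normalized random sign matrix with $n=O((m+\log N)/\varepsilon^2)$ rows satisfies the hypothesis for all $N$ pairs with probability $0.99$ [21]. After this projection, the algorithms of Theorems 1 and 2 run in dimension $n$. Explicit feature coordinates are needed for this step. We make no claim for the model in which only kernel evaluations are available.

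# Appendix A. Proofs of main results

## Appendix A.1. Proofs for the matrix inequalities

***Proof of Lemma 1.*** Put $S=e^X$ and $T=e^{-Y}$. We use $\log\lambda=\int_0^\infty(e^{-t}-e^{-t\lambda})\,dt/t$ and the Golden-Thompson inequality:

$$\log\det(S+T)=\int_0^\infty\big(ne^{-t}-\operatorname{tr}e^{-t(S+T)}\big)\frac{dt}t\ge\int_0^\infty\big(ne^{-t}-\operatorname{tr}e^{-tS}e^{-tT}\big)\frac{dt}t=\langle\log(e^x+e^{-y})\rangle.$$

Adding $\operatorname{tr}Y$ gives Eq. (5).

Next, $h(w)=\log q+\log(1+e^{w+\log(p/q)})-pw$ and $\langle x+y\rangle=\sum_jz_j$. So Eq. (5), applied to $X+\log(p/q)I$ and $Y$, gives Eq. (6) for $r=1$. For $r<1$, apply this case to $(rX,rY)$, and then use Araki's inequality and the convexity of $h$. Eq. (7) follows from the case $p=\frac12$, $r=1$. $\square$

***Proof of Lemma 2.*** Take $M=P'$. Then $\sum_jh(ry_j)=D(P',Q)$ and $\sum_js(x_j)\asymp\sigma(P,P')^2$. For $0<t<1$, Horn's inequality and convexity give

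$$D(P,Q)\le\sum_jh(rx_j+ry_j)\le(1-t)\sum_jh\Big(\frac{ry_j}{1-t}\Big)+t\sum_jh\Big(\frac{rx_j}t\Big).$$

Now use Eq. (4) and take $t$ small. $\square$

## Appendix A.2. Proofs for the sharp certificate

***Proof of Theorem 4.*** We use the increasing change of variable

$$\xi=h'(z)=\frac{pe^z}{pe^z+q}-p\in(-p,q).$$

In this variable, $h(z)=p\log\frac p{p+\xi}+q\log\frac q{q-\xi}$. Put

$$w(v)=\frac1{(p+v)(q-v)},\qquad V(\xi)=\int_0^1\tau\,w(\tau\xi)\,d\tau.$$

Since $vw(v)=\frac q{q-v}-\frac p{p+v}$, we have $h(z)=\int_0^\xi vw(v)\,dv=\xi^2V(\xi)$. Together with $2kk'=h'$, this gives

$$k(z)=\xi\sqrt{V(\xi)},\qquad k'(z)=\frac1{2\sqrt{V(\xi)}}.\tag{A.1}$$

As $w\ge4$, the function $k$ is smooth and Lipschitz.

For distinct $v,v'\in(-p,q)$, the arithmetic-geometric mean inequality yields

$$\frac{vw(v)-v'w(v')}{v-v'}=\frac p{(p+v)(p+v')}+\frac q{(q-v)(q-v')}\ge\frac1\kappa\sqrt{w(v)w(v')}.\tag{A.2}$$

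Let $\xi>\xi'$ and $\varrho=\sqrt{V(\xi)/V(\xi')}$. Then

$$\int_0^1\tau\,[w(\tau\xi)-\varrho^2w(\tau\xi')]\,d\tau=0,$$

so $w(\tau\xi)=\varrho^2w(\tau\xi')$ for some $\tau\in(0,1)$. Taking $v=\tau\xi$ and $v'=\tau\xi'$ in Eq. (A.2), we obtain

$$\kappa\,(\xi\varrho-\xi'/\varrho)\ge\xi-\xi'.\tag{A.3}$$

Fix $m$, and let $\Gamma(t)$ be the left side of Eq. (9) at $x=m+t$, $y=m-t$. For $t>0$ put $\xi=h'(m+t)$ and $\xi'=h'(m-t)$. By Eqs. (A.1) and (A.3),

$$2\Gamma'(t)=(\xi-\xi')-\kappa\,(\xi\varrho-\xi'/\varrho)\le0.$$

Since $\Gamma$ is even, $\Gamma(t)\le\Gamma(0)=(1+\kappa)h(m)$ for all $t$. $\square$

***Proof of Theorem 5.*** The first condition of Definition 2 follows from Eq. (4) and Theorem 4. By Horn's inequality and convexity,

$$\sum_jh(rz_j)\le\sum_jh(rx_j+ry_j)\le\operatorname{tr}u(X)+\operatorname{tr}u(Y).$$

Eq. (9) at $(2rx,2ry)$ reads

$$u(x)+u(y)+f(x)f(y)\le(1+\kappa)\,h(r(x+y)).$$

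Applying $\langle\cdot\rangle$ and then Eq. (6) gives the second inequality in Eq. (8). $\square$

## Appendix A.3. Proof for the range $r>1$

***Proof of Theorem 6.*** In this proof, implied constants depend only on $r$. A subscript indicates any further dependence. No constant depends on $p$.

*Step 1: auxiliary functions.* Put

$$a=\frac{2r}{r+1}\in(1,r),\qquad\ell=1+\frac{\log(1/p)}{2a},\qquad K=e^{a\ell}\asymp p^{-1/2},\qquad\tilde x=\min\{x,\ell\}.$$

Define $F$ and $H$ by $F(0)=H(0)=0$ and

$$F'(z)=\min\{e^{az},K\}-1,\qquad H'(z)=\min\{e^{rz},K^2\}-1.$$

Comparing derivatives, and using $h'(w)=pq(e^w-1)/(pe^w+q)$, we find

$$h(rz)\asymp pH(z),\qquad s\lesssim F,\qquad s\lesssim H,\qquad H\lesssim p^{-\theta}F.\tag{A.4}$$

For the last estimate, $H'/F'\asymp1$ when $z\le1$, while for $z\ge1$

$$\frac{H'(z)}{F'(z)}\lesssim\frac{\min\{e^{rz},K^2\}}{\min\{e^{az},K\}}\le\max\{K^{2(1-a/r)},K\}\asymp p^{-\theta}.$$

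Integrating the definitions also gives

$$e^{a\tilde x}\lesssim1+F(x),\qquad\min\{e^{rz},K^2\}\lesssim1+H(z),\qquad K^2(z-2\ell)_+\lesssim H(z).\tag{A.5}$$

The third bound uses $e^{2r\ell}\ge K^2$.

Let $\Delta(x)=1+\operatorname{dist}(x,[0,\ell])$ and

$$f_0(x)=\frac{e^{ax}-1}{1+e^{a(x-\ell)}}\sqrt{\log(e+e^{-x}+e^{x-\ell})}.$$

This function is smooth and Lipschitz, and it is comparable to $F'\sqrt\Delta$. Therefore $|F'|\lesssim|f_0|$, and

$$\begin{aligned}&F(x)\asymp s(x),&&|f_0(x)|\asymp\sqrt{s(x)}&&(x\le1),\\&F(x)\asymp e^{a\tilde x}\Delta(x),&&f_0(x)\asymp e^{a\tilde x}\sqrt{\Delta(x)}&&(x\ge1).\end{aligned}\tag{A.6}$$

Write

$$\mathcal E=\operatorname{tr}F(X)+\operatorname{tr}F(Y),\qquad U_0=\mathcal E+\tfrac1a\operatorname{tr}F'(X)F'(Y),\qquad\mathcal D=\sum_jH(z_j).$$

We shall prove that, for some $C_1=C_1(r)>0$,

$$\sum_jF(z_j)\le U_0,\qquad U_0+C_1\operatorname{tr}f_0(X)f_0(Y)\lesssim\mathcal D.\tag{A.7}$$

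This suffices. Indeed, let $\Lambda$ be a sufficiently large constant multiple of $p^{1-\theta}$. By Eqs. (A.4) and (A.7), the functions

$$u=\Lambda F,\qquad g=\sqrt{\Lambda/a}\,F',\qquad f=\sqrt{\Lambda C_1}\,f_0$$

satisfy Eq. (8) with $c_0\lesssim p^{-\theta}$. They also satisfy the first condition of Definition 2, whose constants are allowed to depend on $p$.

*Step 2: the first inequality in Eq. (A.7).* Let $\tilde X,\tilde Y$ be obtained by truncating the eigenvalues of $X,Y$ at $\ell$. Let $z'_j$ be the logarithms of the eigenvalues of $e^{\tilde X}e^{\tilde Y}$. By monotonicity and by taking determinants,

$$z'_j\le\min\{z_j,2\ell\},\qquad\sum_j(z_j-z'_j)=\operatorname{tr}(X-\tilde X)+\operatorname{tr}(Y-\tilde Y).$$

Put $F_\infty(z)=(e^{az}-1)/a-z$. We have $F\le F_\infty$ and $F'\le K-1$. Araki's inequality therefore gives

$$\sum_jF(z_j)\le\sum_jF_\infty(z'_j)+(K-1)\sum_j(z_j-z_j')\le\big\langle F_\infty(\tilde x+\tilde y)+(K-1)(x-\tilde x+y-\tilde y)\big\rangle.$$

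The function in brackets equals $F(x)+F(y)+\frac1aF'(x)F'(y)$, so the right side is $U_0$.

*Step 3: a scalar inequality.* For $T\ge1$, let $m=m_1+m_2$, where

$$m_1(x,y)=e^{a(\tilde x+\tilde y)}\,\mathbf 1_{x\ge T},\qquad m_2(x,y)=K^2\log(1+e^{x+y-2\ell})\,\mathbf 1_{x\ge\max\{T,\ell\}}.$$

With $v=\max\{\tilde y,0\}$, we have

$$m(x,y)\gtrsim e^{a(\tilde x+v)}\Delta(x)\qquad\text{if }x\ge T\text{ and }y\ge-\Delta(x)/2.\tag{A.8}$$

For $x<\ell$ this follows from $m_1$, because $\Delta(x)=1$ and $\tilde y\ge v-\frac12$. For $x\ge\ell$ we have $x-\ell+y-v\ge\Delta(x)/2-1$. The inequality $\log(1+\lambda t)\ge\lambda\log(1+t)$, with $\lambda=e^{v-\ell}\le1$, then gives

$$m_2\ge K^2e^{v-\ell}\log(1+e^{\Delta(x)/2-1})\gtrsim K^2e^{a(v-\ell)}\Delta(x)=Ke^{av}\Delta(x).$$

We claim that there are $C_1,C_2$, independent of $T$, such that

$$W:=2F(x)+2F(y)+\tfrac1aF'(x)F'(y)+C_1f_0(x)f_0(y)\le C_T\,s(x+y)+C_2\,[m(x,y)+m(y,x)].\tag{A.9}$$

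By symmetry, assume $x\ge y$. We use Eq. (A.6) in each of three cases.

(i) Suppose $y<0<x$. Then $F'(x)F'(y)<0$ and $F(y)\lesssim s(y)\lesssim F(x)+s(x+y)$. Hence

$$W\le CF(x)+Cs(x+y)-C_1f_0(x)|f_0(y)|,$$

with $C$ independent of $C_1$. If $|y|\ge\frac12\min\{x,\Delta(x)\}$, then $f_0(x)|f_0(y)|\gtrsim F(x)$. We fix $C_1$ so large that the last term cancels the first in this situation. If $|y|<\frac12\min\{x,\Delta(x)\}$, then $x+y\ge x/2$. In that situation $F(x)\le C_Ts(x+y)$ for $x<T$, and $F(x)\lesssim m(x,y)$ for $x\ge T$ by Eq. (A.8).

(ii) Suppose $x\le0$. Then $W\lesssim s(x)+s(y)\lesssim s(x+y)$.

(iii) Suppose $y\ge0$. If $x<T$, then $W$ is at most a $T$-dependent multiple of $(x+y)^2$, and hence of $s(x+y)$. If $x\ge T$, then $F(y)\le F(x)$ and $\Delta(y)\le\Delta(x)$, so that $W\lesssim e^{a(\tilde x+\tilde y)}\Delta(x)\lesssim m(x,y)$.

This proves Eq. (A.9).

*Step 4: estimating $\langle m\rangle$.* The choice of $a$ means that $2(1-1/a)+1/r=1$. For $x,y\le\ell$ and $0<\eta<1$, the weighted arithmetic-geometric mean inequality gives

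$$e^{(a-1)(x+y)+\min\{z,2\ell\}}\le\eta\,(e^{ax}+e^{ay})+C_\eta\min\{e^{rz},K^2\}.\tag{A.10}$$

The minimum on the right is allowed because the left side never exceeds $K^2$.

Let $\Pi$ be the spectral projection of $X$ on $[T,\infty)$. Its rank $n_T$ satisfies $n_T\lesssim\mathcal E/T$. By Horn's inequality,

$$\langle m_1\rangle=\big\|\Pi e^{(a-1)\tilde X/2}\cdot e^{\tilde X/2}e^{\tilde Y/2}\cdot e^{(a-1)\tilde Y/2}\big\|_F^2\le\sum_{j\le n_T}e^{(a-1)(\tilde x_j+\tilde y_j)+z'_j}.$$

Eqs. (A.10) and (A.5) bound this by $C\eta\,\mathcal E+C_\eta(n_T+\mathcal D)$.

Let $\Pi'$ be the spectral projection of $X$ on $[\max\{T,\ell\},\infty)$, of rank $n'\le n_T$. Apply Eq. (5) to $Y$ and the matrix $(X-2\ell I)\Pi'-t(I-\Pi')$, and let $t\to\infty$. The exponential of that matrix tends to $e^{-2\ell}\Pi'e^X$, which has rank $n'$ and is at most $e^{-2\ell}e^X$. By monotonicity,

$$\langle m_2\rangle\le K^2\sum_{j\le n'}\log(1+e^{z_j-2\ell})\le\sum_{j\le n'}\Big[e^{2(a-1)\ell+\min\{z_j,2\ell\}}+K^2(z_j-2\ell)_+\Big].$$

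Use Eq. (A.10) with $x=y=\ell$, and note that $K\lesssim1+F(x_j)$ for $j\le n'$. With Eq. (A.5), this gives the same bound as for $\langle m_1\rangle$. The argument applies equally with $X$ and $Y$ exchanged.

Applying $\langle\cdot\rangle$ to Eq. (A.9) and using Eq. (7), we arrive at

$$\mathcal E+U_0+C_1\operatorname{tr}f_0(X)f_0(Y)\le(C\eta+C_\eta/T)\,\mathcal E+C_{\eta,T}\,\mathcal D.$$

Choose first $\eta$ and then $T$ so that $C\eta+C_\eta/T\le1$. This proves the second inequality in Eq. (A.7). $\square$

## Appendix A.4. Proofs for the search algorithm

We first argue in exact arithmetic. Precision is treated at the end of the proof of Theorem 7.

***Proof of Lemma 3.*** Write $\mathbb E$ for the average over $\mathcal C$, and put

$$\mathcal K(x)=\int_0^xf,\qquad J(M)=\mathbb E\operatorname{tr}\mathcal K(X_P),\qquad G=\mathbb Ef(X_P).$$

We have $s(x)\lesssim\mathcal K(x)\lesssim x^2$. Since $\sum x_j^2\le\sum s(x_j)+(\sum s(x_j))^2$, it follows that $J(P_0)\lesssim R^2+R^4$.

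Suppose $J(M)\le J(P_0)$. Then $\sigma(P,M)\lesssim(1+R)^2$ for some $P\in\mathcal C$, and so for all of them by the triangle inequality. In particular, $\|X_P\|\lesssim(1+R)^4$ and $\|G\|_F\lesssim(1+R)^2$.

Let $M_t=M^{1/2}e^{tG}M^{1/2}$. The coordinate of $P$ at $M_t$ has the same spectrum as

$$X_t=\log(e^{-tG/2}e^{X_P}e^{-tG/2}),$$

and $\|X_t\|\le\|X_P\|+t\|G\|$. In an eigenbasis of $X_t$, with eigenvalues $x_i$, differentiation gives

$$(\dot X_t)_{ij}=-G_{ij}\,\frac{x_i-x_j}2\coth\frac{x_i-x_j}2,$$

where $0\coth0=1$. Consequently,

$$\frac d{dt}\operatorname{tr}\mathcal K(X_t)=-\operatorname{tr}f(X_t)G,\qquad\|\dot X_t\|_F\le(1+\|X_t\|)\,\|G\|_F.$$

A Lipschitz function acts on symmetric matrices as a Lipschitz map in the Frobenius norm, with the same constant. For $0\le t\le1$ we therefore have

$$\frac d{dt}J(M_t)\le-\big(1-Ct(1+R)^4\big)\|G\|_F^2.$$

A step with $t$ a small constant multiple of $(1+R)^{-4}$ decreases $J$ by at least $t\|G\|_F^2/2$. This exceeds $t\varepsilon^2R^2/2$ as long as Eq. (10) fails. Starting at $P_0$ and using $J\ge0$, we reach Eq. (10) in $O((1+R)^6\varepsilon^{-2})$ steps.

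For the last assertion, there are constants $C,C'$ with

$$s(y)\le Cf(x)f(y)+C's(x-y).$$

Indeed, if $|x-y|\le|y|/2$, then $f(x)f(y)\gtrsim s(y)$. Otherwise both $s(x)$ and $s(y)$ are $O(s(x-y))$. Apply this inequality to the spectra of $X_P$ and $X_{P_0}$, use Eq. (7) for the pair $(X_P,-X_{P_0})$, and average over $P$. The result is

$$\sigma(M,P_0)^2\lesssim\|G\|_F\,\|f(X_{P_0})\|_F+R^2\lesssim R\,\sigma(M,P_0)+R^2.$$

Hence $\sigma(M,P_0)\lesssim R$. $\square$

***Proof of Lemma 4.*** Choose $P_0\in\mathcal P$ and the smallest possible $R$ such that

$$\mathcal I=\{P\in\mathcal P:\sigma(P,P_0)\le R\}$$

has more than $N/2$ elements. Then $R>0$. By minimality, an open ball of radius $R/2$ with any center contains at most $N/2$ data points.

By Lemma 2 and $D\asymp\sigma^2$, there is a constant integer $\Theta_1$ with the following property: if $\sigma(Q,P_0)\ge\Theta_1R$ and $P^*\in\mathcal I$, then all of $\mathcal I$ consists of $c$-answers. Since $D(P^*,Q)\le D(P_0,Q)$, there is also a constant integer $\Theta_2$ such that $\sigma(Q,P_0)<\Theta_1R$ implies

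$$P^*\in\mathcal C:=\{P\in\mathcal P:\sigma(P,P_0)\le\Theta_2R\}.$$

Take the base point $M$ of Lemma 3 for $\mathcal C$, with a small constant $\varepsilon$ to be chosen below. For $P\in\mathcal C$ and any $Q$, put

$$\phi_P=\Big(\frac{\operatorname{tr}u(X_P)}{R^2},\frac{g(X_P)}R,\frac{f(X_P)}R\Big),\qquad\phi'_Q=\Big(1,\frac{g(Y_Q)}R,\frac{f(Y_Q)}R\Big).$$

Since $\sigma(M,P_0)\lesssim R$, the vectors $\phi_P$ have bounded norm. So does $\phi'_Q$ when $\sigma(Q,P_0)<\Theta_1R$.

Let $\mathbb E$ again denote the average over $\mathcal C$. Set $\chi_P=\mathbb E\phi-\phi_P$ on $\mathcal C$ and $\chi_P=0$ elsewhere, so that the $\chi_P$ have mean zero. Define

$$\xi_P=(-\mathbf 1_{\mathcal I}(P),\ \mathbf 1_{\mathcal C}(P),\ \chi_P).$$

Fix $\eta_0\in(0,\frac12)$ with $c_0<(1-2\eta_0)c$. Assume that fewer than $\eta_0N$ data points are $c$-answers. There are three cases, which can be told apart without knowing $P^*$.

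(i) Suppose $\sigma(Q,P_0)\ge\Theta_1R$. Then $P^*\notin\mathcal I$, and $\zeta=(1,0,0)$ gives $(\xi_{P^*}-\bar\xi)\cdot\zeta\ge\frac12$.

(ii) Suppose $\sigma(Q,P_0)<\Theta_1R$ and $|\mathcal C|\le3N/4$. Then $P^*\in\mathcal C$, and $\zeta=(0,1,0)$ gives at least $\frac14$.

(iii) Suppose $\sigma(Q,P_0)<\Theta_1R$ and $|\mathcal C|>3N/4$. Let $\bar D=\mathbb E\,D(P,Q)$. At least $N/4$ points of $\mathcal C$ have distance at least $R/2$ from $Q$, so $\bar D\gtrsim R^2$. By assumption, we also have $\bar D\ge(1-2\eta_0)\,c\,D(P^*,Q)$.

Let $\psi(P)$ be the value of $U+\operatorname{tr}f(X)f(Y)$ at $(X_P,Y_Q)$. Eqs. (8) and (10) give

$$\mathbb E\psi\ge\bar D-C\varepsilon R^2,\qquad\psi(P^*)\le\frac{c_0}{(1-2\eta_0)c}\,\bar D.$$

For small enough $\varepsilon$, it follows that

$$\chi_{P^*}\cdot\phi'_Q=R^{-2}\big(\mathbb E\psi-\psi(P^*)\big)\gtrsim1.$$

We take $\zeta=(0,0,\phi'_Q/\|\phi'_Q\|)$.

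Dividing all $\xi_P$ by one constant and choosing $\eta\le\eta_0$ small proves the lemma. The computation is polynomial because $R\le\mathrm{poly}(n,b)$. $\square$

***Proof of Theorem 7.*** Remove duplicate data points. We build a binary tree recursively. Every node stores a uniformly random element of its set, and a node with one element is a leaf.

At a node with $N'\ge2$ elements, compute the vectors of Lemma 4 and draw a standard Gaussian vector $\mathbf g$. Let $t_P$ be $\mathbf g\cdot\xi_P$ truncated to $[-T,T]$, where $T$ is a large constant, and let $\bar t$ be the mean of the $t_P$. The numbers

$$\pi_P=\frac12+\frac{t_P-\bar t}{4T}\in[0,1]$$

sum to $N'/2$. Place half-open intervals of these lengths end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$. Each $P$ is selected with probability $\pi_P$, and the number selected is $\lfloor N'/2\rfloor$ or $\lceil N'/2\rceil$. The selected and unselected elements form the two children. The tree has depth at most $\lceil\log_2N\rceil$.

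A query moves to the selected child when $\mathbf g\cdot\zeta(Q)>0$, and to the other child otherwise. It examines the elements stored along its path.

Fix $Q$ and a nearest neighbor $P^*$, and consider a node that contains $P^*$. In case (a) of Lemma 4, the stored element is a $c$-answer with probability at least $\eta$. In case (b), we use the identity $\mathbb E[(\mathbf g\cdot\xi)\operatorname{sgn}(\mathbf g\cdot\zeta)]=\sqrt{2/\pi}\,\xi\cdot\zeta$. With $Z$ standard normal, the probability that $Q$ and $P^*$ go to the same child is

$$\frac12+\frac{\mathbb E[(t_{P^*}-\bar t)\operatorname{sgn}(\mathbf g\cdot\zeta)]}{4T}\ge\frac12+\frac{\sqrt{2/\pi}\,\eta-2\,\mathbb E(|Z|-T)_+}{4T}\ge\frac12+\frac\eta{8T}=:2^{-\rho_0},$$

provided $T$ is large. Here $\rho_0<1$.

By induction on the depth, one tree finds a $c$-answer with probability at least $\eta\,2^{-\rho_0\lceil\log_2N\rceil}$. We build $O(N^{\rho_0})$ independent trees and return the best element examined. Logarithmic factors are absorbed by taking any $\rho\in(\rho_0,1)$.

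It remains to account for finite precision. The quantity $e^{2\sigma^2}$ is rational in the matrix entries, so the sets and cases in Lemma 4 can be determined exactly. Distinct input matrices have $\sigma\ge2^{-\mathrm{poly}(n,b)}$, and all SPD matrices that occur have logarithms of polynomial norm. On this domain the matrix functions used have Lipschitz constants $2^{\mathrm{poly}(n,b)}$, and they can be evaluated to polynomially many bits in polynomial time.

With that precision, rounding an iterate in Lemma 3 loses at most half of the guaranteed decrease. Rounding the vectors and the random variables loses at most half of the advantage $\eta/(8T)$. Finally, we run the construction for some $c'\in(c_0,c)$ and compare the examined elements up to the factor $c/c'$. $\square$

## Appendix A.5. Proofs for the lower bounds

We use the Merlin-Arthur protocol for set disjointness of [14, Section 3], repeated a constant number of times, in the following form.

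**Lemma 5** ([14]). *For all $\varepsilon_1,\varepsilon_2>0$ there is a finite set $\Omega$ with the following property. For every $d$ there are an index set $\mathcal R$ of size $d^{O(1)}$ and polynomial-time computable symbols $\omega_i(\mathbf b)\in\Omega$ and sets $S_i(\mathbf a,\mathbf w)\subset\Omega$. Here $i\in\mathcal R$, $\mathbf a,\mathbf b\in\{0,1\}^d$, and $\mathbf w$ is a string of $\varepsilon_1d+O(1)$ bits.*

1. *If $\mathbf a\cdot\mathbf b=0$, then for some $\mathbf w$ we have $\omega_i(\mathbf b)\in S_i(\mathbf a,\mathbf w)$ for all $i$.*
2. *If $\mathbf a\cdot\mathbf b\ne0$, then for every $\mathbf w$ this holds for at most $\varepsilon_2|\mathcal R|$ indices $i$.*

***Proof of Proposition 1.*** Suppose that some $c'<c$ is attainable, with preprocessing exponent $k\ge1$ and query exponent $\rho\in[0,1)$. Put $\varepsilon=(1-\rho)/(2k)$. Consider an instance of Orthogonal Vectors in dimension $d=\lceil C\log N\rceil$, for an arbitrary constant $C$.

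In Lemma 5, choose $\varepsilon_1$ so that there are $O(N^{\varepsilon/2})$ strings $\mathbf w$, and choose $\varepsilon_2$ with $(1-\varepsilon_2)c>c'$. Fix a $c$-gadget over $\Omega$. For each $\mathbf w$, form

$$P(\mathbf a)=\bigoplus_{i\in\mathcal R}P_{S_i(\mathbf a,\mathbf w)},\qquad Q(\mathbf b)=\bigoplus_{i\in\mathcal R}Q_{\omega_i(\mathbf b)}.$$

These matrices have polylogarithmic size and entries of bounded bit length.

The divergence $D$ is nonnegative and additive over direct sums. So an orthogonal pair has $D\le|\mathcal R|t_0$ for some $\mathbf w$, while a nonorthogonal pair has $D\ge(1-\varepsilon_2)c|\mathcal R|t_0$ for all $\mathbf w$. After repeating each block a constant number of times, the ratio of these bounds exceeds $c'$ even with the constant $D_0$ of Eq. (3) included.

For each $\mathbf w$, divide the vectors $\mathbf a$ into groups of size about $N^{1/(2k)}$ and build a data structure for each group. Submit every $Q(\mathbf b)$ to every group, and test each returned pair for orthogonality. If an orthogonal pair exists, one is found with probability at least $2/3$. The total time is

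$$N^{\varepsilon/2}\,(N^{3/2}+N^{2-\varepsilon})\,\mathrm{polylog}\,N=O(N^{2-\varepsilon/3}).$$

Since $\varepsilon$ does not depend on $C$, this contradicts OVC. $\square$

***Proof of Theorem 8.*** Let $m>|\Omega|$, and choose distinct standard basis vectors $e_0$ and $e_\omega$ $(\omega\in\Omega)$ of $\mathbb R^m$. Put

$$v_S=e_0+\sum_{\omega\notin S}e_\omega.$$

The squared cosine $\chi$ of the angle between $v_S$ and $e_\omega$ is $0$ if $\omega\in S$, and at least $1/m$ otherwise.

For an integer $L>1$, let $T_v=I+(L-1)vv^T/\|v\|^2$. For $2\le j\le m-2$, define the rational SPD matrices

$$P_S=\wedge^jT_{v_S},\qquad Q_\omega=L\cdot\wedge^j(T_{e_\omega}^{-1}).$$

The matrix $T_{e_\omega}T_{v_S}$ is the identity on the orthogonal complement of the plane spanned by $e_\omega$ and $v_S$. On that plane it has determinant $L^2$ and trace $2L+(L-1)^2\chi$. Its eigenvalues there are $Le^{\pm t}$, where $t\ge0$ and

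$$\cosh t=1+\frac{(L-1)^2}{2L}\chi.$$

The eigenvalues of an exterior power are the products of $j$ eigenvalues of the matrix. Hence

$$D(P_S,Q_\omega)=\binom{m-2}{j-2}h(r\log L)+\binom{m-2}jh(-r\log L)+\binom{m-2}{j-1}\big[h(rt)+h(-rt)\big].$$

If $\omega\in S$, then $t=0$, and we take $t_0$ to be this common value of $D$. If $\omega\notin S$, then $t/\log L\to1$ as $L\to\infty$. Using the asymptotic slopes of $h$, in the second case

$$\lim_{L\to\infty}\frac{D(P_S,Q_\omega)}{t_0}=1+\Big(q\,\frac{j-1}{m-j}+p\,\frac{m-j-1}j\Big)^{-1}.$$

As $m\to\infty$ with $j/(m-j)\to\sqrt{p/q}$, the right side tends to $1+1/(2\sqrt{pq})$. We choose $m$ and $j$ first and then $L$. $\square$

***Proof of Theorem 9.*** Implied constants depend only on $r$. Consider a tensor product of copies of $\mathbb R^2$ indexed by $\{0\}\sqcup\Omega$. Let $\mathsf Z_S$ act as $\operatorname{diag}(1,-1)$ on the factors in $\{0\}\cup S$. Let $\mathsf X_\omega$ exchange the two coordinates of the factor $\omega$.

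These are symmetric involutions. They anticommute if $\omega\in S$ and commute otherwise. Both of them, and their product, have trace zero.

Let $k\ge1$ be minimal such that $\nu=2^{-k}$ satisfies $\nu^{r+1}\le p/e$. Then $\nu^{r+1}\asymp p$. The projections

$$\Pi_S=\Big(\frac{I+\mathsf Z_S}2\Big)^{\otimes k},\qquad\Pi'_\omega=\Big(\frac{I+\mathsf X_\omega}2\Big)^{\otimes k}$$

have rank $\nu n$, where $n$ is the dimension of the space on which they act. Choose a rational $\lambda>0$ with $\nu^{r-1}\le\lambda^r\le2\nu^{r-1}$, so that $\lambda<1$. Put

$$P_S=\lambda(I+\Pi_S/\nu),\qquad Q_\omega=(I+\Pi'_\omega/\nu)^{-1}.$$

Suppose $\omega\in S$. Then $\Pi_S\Pi'_\omega\Pi_S=\nu\Pi_S$, so $\|\Pi_S\Pi'_\omega\|=\sqrt\nu$. For a projection $\Pi$ we have $(I+\Pi/\nu)^{1/2}=I+t\Pi$ with $0\le t\le\nu^{-1/2}$. Therefore

$$\big\|(I+\Pi_S/\nu)^{1/2}(I+\Pi'_\omega/\nu)^{1/2}\big\|\le1+2t+t^2\sqrt\nu\le4\nu^{-1/2}.$$

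All eigenvalues of $Q_\omega^{-1}P_S$ thus lie in $[\lambda,16\lambda/\nu]$, and all but $2\nu n$ of them equal $\lambda$. Since $h(w)\le p(e^w-w)$,

$$D(P_S,Q_\omega)\le pn\big[1+2\nu(16\lambda/\nu)^r+r\log(1/\lambda)\big]\lesssim np\log(1/p).$$

Suppose $\omega\notin S$. Then the projections commute and their product has rank $\nu^2n$. On its range, $e^{rz}\ge(\lambda/\nu^2)^r\ge e/p$. For $w\ge\log(1/p)$ we have $h'(w)\ge q^2/(1+q)\ge\frac16$, so $h(rz)\ge\frac16$ on that range. Consequently,

$$D(P_S,Q_\omega)\ge\nu^2n/6\gtrsim np^{2/(r+1)}.$$

The ratio of the two bounds is as claimed. $\square$

## Appendix A.6. Proofs of Theorems 1, 2 and 3

***Proof of Theorem 1 and Corollary 1.*** The first part of the theorem follows from Theorems 5 and 7. The second follows from Theorem 8 and Proposition 1.

In the four rows of the corollary, the divergence has the form (3), up to a positive factor, with $(\delta,r)$ equal to

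$$\Big(\frac\alpha{\alpha+\beta},\,\alpha+\beta\Big),\qquad\Big(\frac{1-\alpha}2,\,1\Big),\qquad(1-t,\,1),\qquad\Big(\frac\gamma{\gamma+\mu},\,1\Big).$$

For the third row, recall that the Rényi divergence of order $t$ from $\mathcal N(0,P)$ to $\mathcal N(0,Q)$ is

$$\frac1{2(1-t)}\log\frac{\det((1-t)P+tQ)}{(\det P)^{1-t}(\det Q)^t}.\qquad\square$$

***Proof of Theorem 2.*** The upper bound follows from Theorem 7, together with Theorem 5 for $r\le1$ and Theorem 6 for $r>1$. For $r\le3$ we have $\theta=\frac12$, and the lower bound follows from Theorem 1 because $c(\delta)\ge\frac12p^{-1/2}$. For $r>3$ it follows from Theorem 9 and Proposition 1. $\square$

***Proof of Theorem 3.*** By [1, Appendix A.6], and after inverting the matrices if necessary, each of these divergences is a nonnegative constant plus a positive multiple of

$$\sum_j(e^{rz_j}-1-rz_j),\qquad r>0.$$

The proof of Proposition 1 applies to this sum without change.

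Take diagonal matrices indexed by $\Omega$. Let $P_S$ have entry $1$ on $S$ and $L$ elsewhere. Let $Q_\omega$ have entry $1/L$ at $\omega$ and $1$ elsewhere. The sum is at most $|\Omega|L^r$ if $\omega\in S$, and at least $L^{2r}-1-2r\log L$ otherwise. Letting $L$ grow gives a $c$-gadget for every $c$. $\square$

## Appendix A.7. Proof for covariance operators of finite rank

***Proof of Proposition 2.*** Let $G_E$ be the restriction of $G$ to $E$, and let $\Gamma=G_E^*G_E$. On the range of $G_E$, the identity equals $G_E\Gamma^{-1}G_E^*$. By congruence invariance, the nonzero $z_j$ of the projected pair are therefore those of the pair

$$\Gamma^{-1}+A/\gamma,\qquad\Gamma^{-1}+B/\mu\qquad\text{on }E.$$

For a unit vector $v\in E$, put $x=\langle v,Av\rangle/\gamma$, $y=\langle v,Bv\rangle/\mu$ and $w=\langle v,\Gamma^{-1}v\rangle$. The logarithm of the generalized Rayleigh quotient is

$$\log\frac{x+w}{y+w}=\int_y^x\frac{dt}{t+w}.$$

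Here $x,y\ge0$ and $(1+\varepsilon)^{-1}\le w\le1+\varepsilon$. So this quantity has the same sign as its value at $w=1$ and is within a factor $1+\varepsilon$ of it. By the Courant-Fischer theorem, the same holds for each ordered $z_j$. The claim follows from Eqs. (3) and (4). $\square$
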